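\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title[The nearest equilibrium price in markets of finite type]
{The nearest equilibrium price in markets of finite type:
polynomially many queries without an error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Walras model with implicit supply and demand, Hai, Muu and Quy proposed
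to select the equilibrium price nearest to a desired one. We ask how many
exact observations of the excess supply this takes. A market has finite type
if every change in excess supply is a nonnegative combination of directions
from a fixed finite set, each having nonnegative inner product with the price
change. Let the market have a convex potential and finite type, and let the
price set be $\R^n$ or a box whose normals belong to the type. We give a
randomized algorithm that finds the nearest equilibrium price within distance
$\eps$ using $\mathrm{poly}(n,\log(1/\delta))\log(2R/\eps)$ queries. Here $R$
is a given bound on the distance to that price, and $\delta$ is a given lower
bound on the nonzero distances between the directions and the subspaces they
span. The directions are arbitrary real unit vectors, unknown to the
algorithm. No error bound, smoothness or strong convexity is assumed.
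Conversely, for every type the number of queries must grow at least
logarithmically in $R/\eps$ and in the reciprocal of its best $\delta$. Thus
the markets of a given type admit a uniform query bound if and only if the
type is finite.
\end{abstract}

\maketitle

\section{Introduction}

Two sectors trade $n$ commodities. At a price vector $p$, the first offers a
bundle in $S(p)$ and the second asks for a bundle in $D(p)$, and both sets are
solution sets of convex programs. An equilibrium price solves the variational
inequality for the excess supply $F=S-D$ over a set $P$ of admissible prices
\cite{Ko}. There may be many such prices. Hai, Muu and Quy \cite{HMQ}
therefore select the equilibrium $p^*$ nearest to a desired price $p^0$. For
differentiable strongly convex costs they give an iteration that converges to
$p^*$, with no estimate of the number of steps.

This leaves open whether the selection can be carried out with a guarantee:
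after how many observations of $F$ can one name a price within $\eps$ of $p^*$?
For general convex problems no such number exists; see \cite{NY} for the
location of a minimizer and \cite{ZCXZ} for the bilevel problem. The usual
remedy is an error bound, that is, a lower bound on the residual in terms of
the distance to the solution set, see e.g.\ \cite{BGBS,BCCH,ZCXZ}. The
resulting estimates depend on its exponent and its constant, which in a market
are governed by the unknown cost curves.

In this paper we restrict only the \emph{directions} in which the market
reacts, in the spirit of the demand types of Baldwin and Klemperer \cite{BK}.
The sizes of the reactions are arbitrary: they may jump, vanish on intervals,
or be flat to infinite order. A set $\W$ of directions, called a type, has a
condition number $\delta(\W)\in[0,1]$, which is positive exactly when $\W$ is
finite. Let $F$ be the subdifferential of a finite convex function and have
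type $\W$, and let $P$ be $\R^n$ or a box whose normals lie in $\W$. Our main
result, Theorem~\ref{main}, is an algorithm that is told only $P$, $p^0$, a
number $\delta\in(0,\delta(\W)]$ and a radius $R\ge\|p^*-p^0\|$. With
probability at least $1-\beta$ it finds $p^*$ within $\eps\le R$ after
\begin{equation}\label{count}
O\Big(n^7\ell\,\ln\frac R\eps+n^{10}\ell^2\Big),
\qquad \ell:=\ln\frac{2n}{\delta\beta},
\end{equation}
exact evaluations of $F$ at points of $\R^n$. This covers polyhedral
technologies with arbitrary convex activity costs, for which $S$ and $D$ are
multivalued, as well as the quadratic models tested in \cite{HMQ}.
Theorem~\ref{lower} gives the converse. For every type $\W$, order
$\ln(1/\delta(\W))/\ln(n+1)+\ln(R/\eps)$ queries are needed, up to an additive
constant, even if $\W$ is known and the costs are strongly convex quadratics.

The closest earlier results use more information. Hochbaum and Shanthikumar
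\cite{HS} locate a minimizer of a separable convex function without an error
bound, but they are given an integer constraint matrix and each summand
separately. The oracle methods of \cite{GLS,Ji}, and the computation of
Walrasian prices from aggregate demand in \cite{PW}, rely on the solution set
being a rational polyhedron of bounded encoding length. Dadush, V\'egh and
Zambelli \cite{DVZ} replace rationality by a condition number of the kind used
here. They treat linear programs, with an oracle that returns the defining
inequalities themselves. In our setting a response mixes unknown directions
with weights whose ratios are unbounded. We know of no earlier polynomial bound
in this setting, even for locating a single equilibrium.

The difficulty is that a strong reaction in one direction can hide an
arbitrarily weak reaction in another, and the weak one still determines where
the equilibrium lies. Projecting along an estimate of the strong direction
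does not help, since the error of the estimate can exceed the weak signal. We
cancel the strong part with differences of responses observed near a random
price. The error of this cancellation is proportional to the weak signal
itself.

Section~2 collects definitions and elementary lemmas. Section~3 presents the
model and gives classes of markets of finite type. The algorithm and its
analysis occupy Section~4, and the lower bounds are proved in Section~5.

\section{Preliminaries}

We write $B$ for the closed Euclidean unit ball, $e_1,\dots,e_n$ for the
coordinate vectors and $P_C$ for the metric projection onto $C$.

A \emph{type} is a nonempty set $\W=-\W$ of unit vectors in $\R^n$. A
multivalued map $F$ \emph{has type} $\W$ if
\begin{equation}\label{type}
y-y'\in\cone\{w\in\W:\ip w{p-p'}\ge0\}
\qquad\text{for all } y\in F(p),\ y'\in F(p'),
\end{equation}
where $\cone$ denotes the set of finite nonnegative combinations. A sum of maps
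of type $\W$ has type $\W$. A \emph{flat} is a linear subspace spanned by a
subset of $\W$, possibly the empty one. Following \cite{BRo,EV}, put
\[
\delta(\W):=\inf\{\dist(w,V): V \text{ is a flat},\ w\in\W\setminus V\}.
\]
Distinct elements of $\W$ are at least $\delta(\W)$ apart. Hence
$\delta(\W)>0$ if and only if $\W$ is finite, and then
$|\W|\le(3/\delta(\W))^n$.

If $\W$ consists of normalized integer vectors whose norms were at most $U$,
then
\begin{equation}\label{integer}
\delta(\W)\ge U^{-n}.
\end{equation}
Indeed, a nonzero distance from an integer vector to the span of $k\le n-1$
independent ones is a ratio of two volumes, the first at least $1$ and the
second at most $U^k$.

For the rest of this section let $0<\delta\le\delta(\W)$. We assume that $\W$
spans $\R^n$, since adding an orthonormal basis of $\W^\perp$ and its negatives
does not change $\delta(\W)$. A \emph{ray} is a unit vector $g$ orthogonal to a
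flat of dimension $n-1$. For $w\in\W$, either $\ip wg=0$ or
$|\ip wg|\ge\delta$. The first lemma is the classical conformal decomposition
\cite{Ro}.

\begin{lemma}\label{conf}
Every $h\in\R^n$ is a sum $\sum_k\mu_kg_k$ of at most $n$ terms, with
$\mu_k>0$ and rays $g_k$, such that for all $w\in\W$ and all $k$:
\begin{itemize}
\item[(i)] $\ip wh\ge0$ implies $\ip w{g_k}\ge0$, and $\ip wh=0$ implies
$\ip w{g_k}=0$;
\item[(ii)] $\ip w{g_k}>0$ implies $\ip wh\ge\mu_k\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
The cone $\{g:\ip wg\ge0\text{ for all }w\in\W\text{ with }\ip wh\ge0\}$ is
polyhedral and pointed, it contains $h$, and its unit extreme directions are
rays. Carath\'eodory's theorem and the symmetry of $\W$ give (i). If
$\ip w{g_k}>0$, then $\ip wh>0$ by (i). So all terms of
$\sum_l\mu_l\ip w{g_l}$ are nonnegative, and (ii) follows.
\end{proof}

In the next two lemmas $\Phi:\R^n\to\R$ is convex and $F=\partial\Phi$ has type
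$\W$. Define the compact convex sets
\[
Y(z,r):=\conv F(z+rB),\qquad \Delta(z,r):=Y(z,r)-Y(z,r).
\]

\begin{lemma}\label{flat}
Let $V$ be a flat and $\Pi$ the orthogonal projector onto $V^\perp$. Let
$y\in F(x)$, $y'\in F(x')$, $h=x'-x$, $d=y'-y$ and $\sigma\ge\|h-\Pi h\|$.
\begin{itemize}
\item[(i)] $\ip{\Pi d}h\ge-(n\sigma/\delta)\|\Pi d\|$.
\item[(ii)] If $\omega\ge\sigma$ and $|\ip wh|\ge\omega$ for all
$w\in\W\setminus V$, then $\ip{\Pi d}h\ge(\omega-\sigma)\|\Pi d\|$.
\item[(iii)] If $\|(I-\Pi)(z-x)\|<r$ and $\|\Pi(\tilde y-y)\|\le\nu$ for all
$\tilde y\in F(z+rB)$, then $\dist(y,Y(z,r))\le n\nu/\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{type} and Carath\'eodory's theorem, $\Pi d=\sum_j\lambda_j\Pi w_j$
with $\lambda_j>0$, $\ip{w_j}h\ge0$ and linearly independent $\Pi w_j$. Each
$w_j$ is at distance at least $\delta$ from the flat spanned by $V$ and the
other $w_l$. So $\lambda_j\le\|\Pi d\|/\delta$, and
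\[
\|\Pi d\|\le\sum_j\lambda_j\le n\|\Pi d\|/\delta .
\]
Since $\ip{\Pi w_j}h\ge\ip{w_j}h-\sigma$, we obtain (i) and (ii).

For (iii), fix a unit vector $v$. Choose $\tilde h\in V^\perp$ close to
$\Pi(z-x)$ and not orthogonal to any $w\in\W\setminus V$. For small $\tau>0$
the point $\tilde x=x+\tilde h+\tau v$ lies in $z+rB$. Take
$\tilde y\in F(\tilde x)$ and write $\tilde y-y=\sum\lambda_ww$ as in
\eqref{type}. If $\tau$ is small enough, the terms with $w\in V$ have
$\ip wv\ge0$ and the others have $\ip w{\tilde h}>0$. Let $g$ be the sum of the
rays in the decomposition of $\tilde h$. Then $g\in V^\perp$, $\|g\|\le n$, and
$\ip wg\ge\delta$ whenever $\ip w{\tilde h}>0$. Therefore
\[
\ip v{y-\tilde y}\le\sum_{w\notin V}\lambda_w
\le\ip g{\tilde y-y}/\delta\le n\nu/\delta .
\]
As $v$ was arbitrary, (iii) follows by separation.
\end{proof}

\begin{lemma}\label{two}
Let $\|h\|=1$, let $r,\rho,\gamma>0$, and put $d=y_+-y_-$ with
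$y_\pm\in F(z\pm\rho h)$.
\begin{itemize}
\item[(i)] $d\in\Delta(z,r)+(\rho/r)\ip hd\,B$.
\item[(ii)] There is $h'$ with $\|h-h'\|\le n\gamma$ such that
$|\ip{h'}a|\le\ip hd$ for all $a\in\Delta(z,\gamma\delta\rho/2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is a form of the Br{\o}ndsted--Rockafellar estimate \cite{BR}. Take
$y_0\in F(z)$, a unit vector $v$ and $y\in F(z+rv)$. Adding the subgradient
inequalities around the cycle $z$, $z+\rho h$, $z+rv$ gives
$r\ip v{y_+-y}\le\rho\ip h{y_+-y_0}$. Hence
$\dist(y_+,Y(z,r))\le(\rho/r)\ip h{y_+-y_0}$. In the same way
$\dist(y_-,Y(z,r))\le(\rho/r)\ip h{y_0-y_-}$, and (i) follows.

For (ii), write $h=\sum\mu_kg_k$ as in Lemma~\ref{conf} and let $h'$ be the sum
of the terms with $\mu_k\ge\gamma$. Consider such a term, and let
$\|v\|\le\gamma\delta\rho/2$. If $\ip w{g_k}<0$, then $\ip wh\le-\gamma\delta$,
so $\ip w{\rho h\pm v}<0$. By \eqref{type},
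$\ip{g_k}{y_-}\le\ip{g_k}y\le\ip{g_k}{y_+}$ for all $y\in F(z+v)$. Thus
$|\ip{h'}a|\le\ip{h'}d$. Finally $\ip{h'}d\le\ip hd$, because
$\ip{g_k}d\ge0$ for every $k$.
\end{proof}

The last lemma is the shallow cut step of the ellipsoid method \cite{GLS,NY}.

\begin{lemma}\label{ell}
Let $A$ be symmetric positive definite and $a\ne0$. Define $\bar p_+$ and a
symmetric positive definite $A_+$ by
\begin{equation}\label{update}
\bar p_+=\bar p-\frac{2n-1}{4n(2n+1)}\frac{A^2a}{\|Aa\|},\qquad
A_+^{-2}=\Big(1+\frac5{16n^2}\Big)^{-1}
\Big(A^{-2}+\frac{aa^T}{2n\|Aa\|^2}\Big).
\end{equation}
If $p\in\bar p+AB$ and $\ip a{p-\bar p}\le\|Aa\|/(2n)$, then
$p\in\bar p_++A_+B$. Moreover $\det A_+^{-2}\ge e^{1/(16n)}\det A^{-2}$.
\end{lemma}

\begin{proof}
Put $\xi=A^{-1}(p-\bar p)$, $\alpha=1/(2n)$ and
$\tau=\ip{Aa}\xi/\|Aa\|\in[-1,\alpha]$. Add
$\alpha(\tau+1)(\tau-\alpha)\le0$ to $\|\xi\|^2\le1$ and complete the square.
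The right side becomes at most $1+5\alpha^2/4$, which gives the inclusion. For
the determinant, $\ln(1+\frac1{2n})-\frac5{16n}\ge\frac1{16n}$.
\end{proof}

\section{The model}

Let $X\subset\R^n_+$ be compact and convex. Let the cost $c$ and the tax $t$ be
finite convex functions, let the utility $u$ be finite and concave, and suppose
that $X_u:=\{x\in X:u(x)\ge\bar u\}$ is nonempty. As in \cite{HMQ}, $S(p)$ and
$D(p)$ are the solution sets of
\[
\max\{\ip px-c(x):x\in X\}\qquad\text{and}\qquad
\min\{\ip px+t(x):x\in X_u\}.
\]
Let $\Phi(p)$ be the first optimal value minus the second. Then $\Phi$ is
finite and convex on $\R^n$, and $F=S-D=\partial\Phi$. A price $p\in P$ is an
equilibrium if some $y\in F(p)$ satisfies $\ip y{p'-p}\ge0$ for all $p'\in P$.
So the equilibrium set $E$ is the set of minimizers of $\Phi$ on $P$. We assume
$E\ne\emptyset$ and seek the solution $p^*$ of
\[
\min\{\|p-p^0\|^2:\ p\in E\}.\tag{BOP}
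\]
A \emph{query} names a point $p\in\R^n$, not necessarily in $P$, and receives
one element of $F(p)$ exactly. An adversary may choose the element. We count
queries only, and allow exact computation with real numbers between them.

\begin{proposition}\label{model}
Let $X$ and $X_u$ be polytopes and let $U\ge1$. Suppose that each of $c$ and
$t$ is a finite sum
\[
\varphi_0(x)+\sum_{k\ge1}\varphi_k(\ip{a_k}x).
\]
Here $\varphi_k:\R\to\R$ are arbitrary convex functions. The function
$\varphi_0$ is either affine, or convex and differentiable with a gradient that
is $\mu$-strongly monotone and $L$-Lipschitz on $X$, where $L/\mu\le U$. Let
$\mathcal A$ consist of the $a_k$ and the normals of the inequalities defining
$X$ and $X_u$. Then $F$ has a finite type $\W\ni e_1,\dots,e_n$ that depends
only on $\mathcal A$ and $U$. If $\mathcal A\subset\mathbb Z^n\cap[-U,U]^n$,
then $\delta(\W)\ge(2n^2U)^{-n^2}$.
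\end{proposition}

\begin{proof}
Let $\W_0$ be obtained by normalizing the nonzero vectors of $\pm\mathcal A$
and of $\mathbb Z^n\cap[-2nU,2nU]^n$. The subdifferential of
$\varphi_k(\ip{a_k}\cdot)$ has type $\W_0$ by monotonicity in one variable. So
does the normal cone map of each defining half-space. A nonzero difference
$\nabla\varphi_0(x)-\nabla\varphi_0(x')$ with $x,x'\in X$ makes with $x-x'$ an
angle of cosine at least $1/U$. Rescale it to length $\sqrt n\,U$. It is then a
convex combination of integer points within distance $\sqrt n$, and each of
these has nonnegative inner product with $x-x'$. By the sum rule,
$\partial c+N_X$ and $\partial t+N_{X_u}$ have type $\W_0$, where $N$ denotes
the normal cone.

Let $\W$ be the set of rays of $\W_0$. It is finite and contains the $e_i$. Let
$x\in S(p)$ and $x'\in S(p')$, and write $x-x'=\sum\mu_kg_k$ by
Lemma~\ref{conf} for $\W_0$. Since $p\in(\partial c+N_X)(x)$ and
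$p'\in(\partial c+N_X)(x')$, we get $\ip{g_k}{p-p'}\ge0$ for every $k$. So $S$
has type $\W$, and in the same way so has $-D$. For integer data, Cramer's rule
shows that each ray is parallel to an integer vector of norm at most
$(2n^2U)^{n-1}$, and \eqref{integer} applies.
\end{proof}

Thus $\delta$ depends neither on the cost curves $\varphi_k$ nor on the
right-hand sides of the constraints. The test problems of \cite{HMQ} have this
form, with real vectors in $\mathcal A$.

\begin{remark}
From here on we use only that $F=\partial\Phi$ for a finite convex $\Phi$, so
the following examples are also covered.

(i) A convex quadratic $\Phi$ has as type an orthonormal eigenbasis with its
negatives. So $\delta=1$, whatever the eigenvalues.

(ii) Suppose that $\Phi\in C^2$ has a diagonally dominant Hessian, as when all
goods and money are gross substitutes. The Hessian is then a nonnegative
combination of the matrices $ww^T$ with $w\in\{e_i,e_i\pm e_j\}$. So
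$\delta\ge2^{-n/2}$ by \eqref{integer}.

(iii) The function $\Phi(p)=\sum_k\psi_k(\ip{w_k}p)$, with unit vectors $w_k$
and arbitrary convex $\psi_k:\R\to\R$, has type $\{\pm w_k\}$.
\end{remark}

Bounds on the prices can be removed by an exact penalty.

\begin{lemma}\label{box}
Let $P$ be a product of closed intervals $P_i$, possibly unbounded. Let $F$
have type $\W\ni e_1,\dots,e_n$, and let $R>0$ satisfy $\|p^*-p^0\|\le R$. With
$2n$ queries one can find $\varrho>0$ such that
$\Phi_P(p):=\Phi(p)+\varrho\sum_i\dist(p_i,P_i)$ has $E$ as its set of
minimizers on $\R^n$. The map $\partial\Phi_P$ has type $\W$, and a query to it
costs one query to $F$.
\end{lemma}

\begin{proof}
Let $y^*\in F(p^*)$ solve the variational inequality. Query the points
$p^0\pm2nRe_i$. One of them, $x$, satisfies $\ip{y^*}{x-p^*}\ge R\|y^*\|$. By
monotonicity its response $y$ satisfies $\ip{y^*}{x-p^*}\le3nR\|y\|$. So we may
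take $\varrho:=1+3n\max\|y\|>\|y^*\|$, with the maximum over the $2n$
responses. For every $p$ we have
$\Phi(p)\ge\Phi(p^*)-\|y^*\|\,\|p-P_P(p)\|$. Hence $\Phi_P>\Phi(p^*)$ outside
$P$. The remaining assertions follow from the sum rule.
\end{proof}

\section{An algorithm for the bilevel problem}

In this section $F=\partial\Phi$ has a type $\W$ that spans $\R^n$, and
$0<\delta\le\delta(\W)$. By Lemma~\ref{box} we work with $P=\R^n$, so
$0\in F(p^*)$. The set $\W$ and its flats appear only in the analysis.

We need two lemmas. The first encloses all differences of responses near a
point in an ellipsoid built from observed differences. There is no additive
error, and the cost does not depend on how elongated the ellipsoid is. The
doubling of determinants in the proof is borrowed from the construction of
barycentric spanners \cite{AK}.

\begin{lemma}\label{span}
There is $\Gamma=\Gamma(n,\delta)\ge1$ with $\ln\Gamma=O(n\ln(2n/\delta))$ for
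which the following holds. Given $z\in\R^n$ and $r>0$, a deterministic
procedure with $O(n^4\ln(2n/\delta))$ queries finds a possibly degenerate
ellipsoid $Z$ such that
\[
\Delta(z,r)\subset Z\subset\Gamma\,\Delta(z,\Gamma r).
\]
\end{lemma}

\begin{proof}
Put
\[
\gamma=\frac1{8n^3},\qquad \rho_j=\Big(\frac2{\gamma\delta}\Big)^jr,\qquad
C_j=(6n^2J)^j,\qquad \Theta=\frac{2C_n\rho_n}{\gamma r},
\]
where $J$ is the least positive integer with $2^J>(1+J\Theta^2)^n$. Since
$\ln\Theta=O(n\ln(2nJ/\delta))$, we have $J=O(n^2\ln(2n/\delta))$.

The procedure starts with the matrix $\Sigma=0$ and runs stages $j=1,\dots,n$
of $J$ rounds each. A round of stage $j$ takes an orthonormal eigenbasis of
$\Sigma$. For each $h$ in this basis it queries $z\pm\rho_jh$ and forms the
difference $d_h$ of the two responses. It then adds $\sum_hd_hd_h^T$ to
$\Sigma$.

Let $\Sigma_j$ be the matrix after stage $j$, with $\Sigma_0=0$, and let
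$Z_j=\Sigma_j^{1/2}B$. The sets $Z_j$ increase. Each point of $Z_j$ is a
combination of at most $n^2J$ observed differences with a coefficient vector of
norm at most one, so $Z_j\subset nJ\,\Delta(z,\rho_j)$. The output is
$Z=C_nZ_n$. The second inclusion holds with $\Gamma=\max\{nJC_n,\rho_n/r\}$.
For the first, put
\[
\lambda_j=\max\{\dist(a,C_jZ_j):a\in\Delta(z,r)\},
\]
and suppose for a contradiction that $\lambda_n>0$. Then
$\lambda_0\ge\dots\ge\lambda_n>0$.

\emph{Step 1.} Fix $j<n$ and put $\lambda=\lambda_j$, $W=2nJC_j$ and
$\tau=\gamma\lambda/W$. In a round of stage $j+1$ write
$\sigma_h=(h^T\Sigma h)^{1/2}$, where $\Sigma$ is the matrix at the start of
the round. We show that in some round
\begin{equation}\label{sat}
\ip h{d_h}\le\sigma_h+\tau
\quad\text{for all basis vectors $h$ with }\sigma_h\le\lambda .
\end{equation}
Otherwise pick in each round an $h$ that violates \eqref{sat}, and shorten
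$d_h$ to $d'=(\sigma_h+\tau)d_h/\ip h{d_h}$. Since $\sigma_h+\tau\le2\lambda$,
Lemma~\ref{two}(i) gives
\[
d'\in\Delta(z,r)+2\lambda(\rho_n/r)B\subset C_jZ_j+3\lambda(\rho_n/r)B .
\]
With $G_0=\Sigma_j+\tau^2I$ this yields
$\|G_0^{-1/2}d'\|\le C_j+3W\rho_n/(\gamma r)\le\Theta$. Let
$G_l=G_{l-1}+d'd'^T$, where $d'$ comes from round $l$. Then
$G_J\preceq(1+J\Theta^2)G_0$. On the other hand, in round $l$ we have
$G_{l-1}\preceq\Sigma+\tau^2I$, so
\[
d'^TG_{l-1}^{-1}d'\ge\frac{\ip h{d'}^2}{h^TG_{l-1}h}
\ge\frac{(\sigma_h+\tau)^2}{\sigma_h^2+\tau^2}\ge1 .
\]
Hence $\det G_l\ge2\det G_{l-1}$, and $2^J\le(1+J\Theta^2)^n$. This contradicts
the choice of $J$.

\emph{Step 2.} We prove that for $j<n$
\begin{equation}\label{drop}
\Delta(z,r)\subset\tfrac12C_{j+1}Z_{j+1}+\frac{\lambda_j}{4n}B .
\end{equation}
Let $a\in\Delta(z,r)$ and $b=a-P_{C_jZ_j}(a)$. Then $\|b\|\le\lambda$ and
$b\in W\Delta(z,\rho_j)$. Consider a round in which \eqref{sat} holds. If
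$\sigma_h\le\lambda$, Lemma~\ref{two}(ii) with $\rho=\rho_{j+1}$ gives
\[
|\ip hb|\le W\ip h{d_h}+n\gamma\lambda\le W\sigma_h+(n+1)\gamma\lambda .
\]
If $\sigma_h>\lambda$, the final bound holds trivially. As the vectors $h$ form
an eigenbasis of $\Sigma$,
\[
b\in\sqrt n\,W\Sigma^{1/2}B+\sqrt n\,(n+1)\gamma\lambda B .
\]
Now \eqref{drop} follows from $\Sigma\preceq\Sigma_{j+1}$,
$C_j+\sqrt n\,W\le C_{j+1}/2$ and $\sqrt n\,(n+1)\gamma\le1/(4n)$.

\emph{Step 3.} For $j=0,\dots,n$ let $a_j$ attain $\lambda_j$, and write
$a_j-P_{C_jZ_j}(a_j)=\lambda_jv_j$ with $\|v_j\|=1$. Let $H_j$ be the maximum
of $\ip{v_j}\cdot$ on $C_jZ_j$, so that $\ip{v_j}{a_j}=H_j+\lambda_j$. For
$k\ge1$, \eqref{drop} gives $H_k+\lambda_k\le H_k/2+\lambda_{k-1}/(4n)$, hence
$H_k\le\lambda_{k-1}/(2n)$. For $j<k$, \eqref{drop} also gives
$\lambda_jv_j\in C_kZ_k+\frac{\lambda_j}{4n}B$. Therefore
\[
|\ip{v_j}{v_k}|\le\frac{H_k}{\lambda_j}+\frac1{4n}\le\frac3{4n}.
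\]
The Gram matrix of $v_0,\dots,v_n$ is thus strictly diagonally dominant. So
these $n+1$ vectors of $\R^n$ are linearly independent, which is impossible.
\end{proof}

Let $A$ be symmetric positive definite. Call a flat $V$
\emph{$(s,\omega)$-separated} for $A$ if
\[
\|Av\|\le s\|v\|\ \ (v\in V),\qquad \|Aw\|\ge\omega\ \ (w\in\W\setminus V).
\]
Such flats always exist:
\begin{equation}\label{gap}
\begin{gathered}
\text{if }0<s_0<\dots<s_{n+1},\text{ then for some }k\le n\\
\text{there is an }(s_k,\delta s_{k+1}/n)\text{-separated flat.}
\end{gathered}
\end{equation}
Indeed, let $V_k$ be spanned by the $w\in\W$ with $\|Aw\|<\delta s_k/n$. In a
basis of such vectors, a vector $v\in V_k$ has coefficients of size at most
$\|v\|/\delta$, so $\|Av\|\le s_k\|v\|$. Two consecutive ones among the $n+2$
nested subspaces $V_k$ coincide, which proves \eqref{gap}.

The second lemma concerns the part of the excess supply that is orthogonal to a
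separated flat. It shows that $2n$ test prices reveal the size of this part,
and that this part varies little near a random price. Put
\[
\theta=\frac1{8n^2},\qquad N=(3/\delta)^n,\qquad K=2^{20}n^7N/\delta .
\]

\begin{lemma}\label{signal}
Let $p^*\in Q:=\bar p+AB$. Let $x_1,\dots,x_{2n}$ be the points
$\bar p\pm Ae_l/(4n)$, and fix $y_i\in F(x_i)$. Let $V$ be an
$(s,\omega)$-separated flat with $\omega\ge Ks>0$, and let $\Pi$ be the
orthogonal projector onto $V^\perp$. Put $\Omega=\bar p+\theta AB+sB$. Let $M$
and $m$ be the maxima of $\|A\Pi y\|$ and of $\|\Pi y\|$ over
$y\in F(\Omega)\cup\{y_1,\dots,y_{2n}\}$. Then:
\begin{itemize}
\item[(i)] $m\le KM/\omega$;
\item[(ii)] $M\le5n\max_i\|A\Pi y_i\|$;
\item[(iii)] if $z$ is uniform in $\bar p+\frac\theta2AB$, then
$\pi(z):=\max\{\|A\Pi d\|:d\in\Delta(z,s)\}$ has expectation at most
$KMs/\omega$;
\item[(iv)] if $M=0$, then $\dist(\bar p,E)\le s$.
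\end{itemize}
\end{lemma}

\begin{proof}
Since $A$ is symmetric, $\|(I-\Pi)A\xi\|\le s\|\xi\|$ for all $\xi$. The
difference $h$ of two points of $Q+sB$ has the form $A\xi+v$ with $\|\xi\|\le2$
and $\|v\|\le2s$, so $\|h-\Pi h\|\le4s$.

Put $\omega'=\theta\omega/(4nN)$, so that $\omega'\ge12s$. For any points
$x,x^1,x^2$ there is $x'\in x+\theta AB$ with
\begin{equation}\label{generic}
|\ip w{x'-x^l}|\ge\omega'\qquad(w\in\W\setminus V,\ l=1,2).
\end{equation}
To see this, write $x'=x+\theta A\xi$. The excluded $\xi$ lie in at most $2N$
slabs of width at most $1/(2nN)$. A hyperplane section of $B$ has
$(n-1)$-volume at most $\frac n2\operatorname{vol}B$, so the slabs cover at
most half of $B$.

(i) Let $y\in F(x)$ be one of the responses that define $m$. Choose
$x'\in\bar p+\theta AB$ satisfying \eqref{generic} for $x^1=x$ and $x^2=p^*$,
and take $y'\in F(x')$. Apply Lemma~\ref{flat}(ii) to $(h,d)=(x'-x,y'-y)$ and
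to $(h,d)=(x'-p^*,y')$. In both cases
\[
(\omega'-4s)\|\Pi d\|\le\ip{\Pi d}h\le4M+2s\|\Pi d\|,
\]
so $\|\Pi d\|\le8M/\omega'$. Hence
\begin{equation}\label{small}
m\le16M/\omega'=512n^3NM/\omega .
\end{equation}

(ii) Let $x\in\Omega$ and $y\in F(x)$. Some $i$ satisfies
$\ip{\Pi y}{x_i-\bar p}\ge2\theta\|A\Pi y\|$. By Lemma~\ref{flat}(i),
\begin{align*}
\theta\|A\Pi y\|-sm&\le\ip{\Pi y}{x_i-x}
\le\ip{\Pi y_i}{x_i-x}+\frac{8nsm}\delta\\
&\le\frac{\|A\Pi y_i\|}{2n}+sm+\frac{8nsm}\delta .
\end{align*}
So $M\le4n\max_i\|A\Pi y_i\|+80n^3sm/\delta$. By \eqref{small} and
$\omega\ge Ks$, the last term is at most $M/5$.

(iii) By \eqref{generic} there are $h_l=A\xi_l$, $l=1,\dots,n$, with
$\|\xi_l-e_l\|\le\theta$ and $|\ip w{h_l}|\ge\omega'$ for all
$w\in\W\setminus V$. Since $\sum_l|\ip{\xi_l}a|\ge\|a\|/2$ for every $a$,
\begin{equation}\label{basis}
\|A\Pi d\|\le2\sum_l|\ip{\Pi h_l}d|\qquad(d\in\R^n).
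\end{equation}
Put $\tau=2s/\omega'$, so that $\tau\le\theta/4$. Suppose that $w\in\W$
satisfies $\ip w{\tau h_l+v}\ge0$ for some $v\in sB$. If $w\in V$, then
$\ip w{\Pi h_l}=0$. If $w\notin V$, then $\ip w{h_l}\ge-\omega'/2$, which
forces $\ip w{h_l}\ge\omega'$, and so $\ip w{\Pi h_l}\ge\omega'-2s\ge0$.

Let $f_l=\ip{\Pi h_l}{\nabla\Phi}$, which is defined almost everywhere. By
\eqref{type} and the previous paragraph, for almost every $z$,
\[
f_l(z-\tau h_l)\le\ip{\Pi h_l}y\le f_l(z+\tau h_l)
\qquad\text{for all }y\in F(z+sB).
\]
With \eqref{basis} this gives
$\pi(z)\le2\sum_l\big(f_l(z+\tau h_l)-f_l(z-\tau h_l)\big)$.

The points $z\pm\tau h_l$ lie in $\Omega$, where $|f_l|\le2M$. After
multiplication by $A^{-1}$ they are uniform on two balls of radius $\theta/2$
whose centers are at most $4\tau$ apart. The part of either ball outside the
other has relative volume at most $4n\tau/\theta$. So each term of the sum has
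expectation at most $16n\tau M/\theta$, and $\pi(z)$ has expectation at most
$32n^2\tau M/\theta=2^{14}n^7NMs/\omega$.

(iv) The point $q=p^*+\Pi(\bar p-p^*)$ is within $s$ of $\bar p$, so it lies in
$\Omega$. Any $y\in F(q)$ has $\Pi y=0$. Thus
$\Phi(p^*)\ge\Phi(q)+\ip y{p^*-q}=\Phi(q)$, and $q\in E$.
\end{proof}

The algorithm keeps an ellipsoid that contains $p^*$. It cuts with a response
from which the reactions observed near a random price have been removed. If
nothing remains of the responses, the center is close to $E$, and the cut comes
from the upper-level objective.

\medskip
\noindent ALGORITHM

\smallskip
\noindent\emph{Initialization.} The input is $p^0$, $R$, $\delta$,
$\eps\in(0,R]$ and $\beta\in(0,1)$. With $\Gamma$ from Lemma~\ref{span}, put
\[
\Lambda=\frac{2^{10}n^4K\Gamma T}{\delta^2\beta},\qquad
r_j=\frac{\eps^2}{4nR}\,\Lambda^{(n+3)(j-n)-n-1}\quad(j=0,\dots,n+1),
\]
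where $T$ is the least positive integer for which
\begin{equation}\label{T}
T>16n^2\ln\big(1+TR^2/r_0^2\big).
\end{equation}
Start with $\bar p=p^0$ and $A=RI$.

\smallskip
\noindent\textbf{Iteration} $k=1,\dots,T$.
\begin{enumerate}
\item Query the $2n$ points $x_i$ of the form $\bar p\pm Ae_l/(4n)$, with
responses $y_i$. Then draw $z$ uniformly from $\bar p+\frac\theta2AB$.
\item For $j=0,\dots,n$ in turn, compute the ellipsoid $Z$ of Lemma~\ref{span}
for $(z,r_j)$ and the residuals $b_i=y_i-P_Z(y_i)$. Let $b$ be a residual that
maximizes $\|Ab_i\|$. Go to (3) as soon as
\begin{equation}\label{test}
\|Ab\|\ge\Lambda^{n+2}r_j\max_i\|b_i\| .
\end{equation}
If no $j$ passes this test, report failure.
\item If $b\ne0$, put $a=b$. If $b=0$, put $a=\bar p-p^0$, and terminate with
output $\bar p$ if $\|Aa\|\le\eps^2/2$.
\item Replace $(\bar p,A)$ by $(\bar p_+,A_+)$ from \eqref{update}.
\end{enumerate}
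If there is no output after $T$ iterations, report failure.

\begin{theorem}\label{main}
Let $\Phi:\R^n\to\R$ be convex, and let $F=\partial\Phi$ have a type $\W$ with
$\delta(\W)\ge\delta>0$. Suppose that $P=\R^n$, or that $P$ is a product of
closed intervals and $e_1,\dots,e_n\in\W$; in the second case run the algorithm
on the function $\Phi_P$ of Lemma~\ref{box}. Suppose that $E\ne\emptyset$ and
$\|p^*-p^0\|\le R$.
\begin{itemize}
\item[(i)] The number of queries is always bounded by \eqref{count}, with an
absolute constant.
\item[(ii)] With probability at least $1-\beta$, the algorithm outputs a point
$\bar p$ with $\|\bar p-p^*\|\le\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We have $\ln\Lambda=\ln T+O(n\ell)$. So the right side of \eqref{T} is
$O(n^2\ln(R/\eps)+n^5\ell+n^4\ln T)$. Hence $T$ exists and
$T=O(n^2\ln(R/\eps)+n^5\ell)$. By Lemma~\ref{span}, an iteration takes
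$O(n^5\ell)$ queries.

(ii) In Steps 1--4 we consider an iteration that starts with
$p^*\in Q=\bar p+AB$. Put
\[
\eta=\frac{nK}{\delta\Lambda}=\frac{\delta\beta}{2^{10}n^3\Gamma T}.
\]

\emph{Step 1. The good event.} We choose $n+2$ triples $(V,s,\omega)$, in each
of which $V$ is an $(s,\omega)$-separated flat.

For each $j\le n$, apply \eqref{gap} to $s_k=\Lambda^{k+1}r_j$. This gives the
\emph{$j$th triple}, with
\[
\Lambda r_j\le s\le\Lambda^{n+1}r_j,\qquad \omega=\delta\Lambda s/n .
\]
Next apply \eqref{gap} to $s_k=r_k/3$. This gives an index $j^*\le n$ and a
flat that is $(r_{j^*}/3,\omega)$-separated with
$\omega=\delta\Lambda^{n+3}r_{j^*}/(3n)$. The \emph{last triple} consists of
this flat, $s=\Lambda r_{j^*}$ and this $\omega$.

All the triples satisfy $Ks/\omega\le\eta\le1$, so Lemma~\ref{signal} applies
to each. The triples and their numbers $M$ are determined before $z$ is drawn.
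By Lemma~\ref{signal}(iii) and Markov's inequality, the event
\begin{equation}\label{good}
\Gamma\pi(z)\le\frac M{200n^2}\qquad\text{for all $n+2$ triples}
\end{equation}
fails with probability at most $200n^2(n+2)\Gamma\eta\le\beta/T$. Assume that
it holds.

Consider the residuals $b_i$ at an index $j$, together with the $j$th triple,
or with the last triple if $j=j^*$. We have $s\ge\Lambda r_j\ge\Gamma r_j$, so
$y_i-b_i\in Z\subset\Gamma\Delta(z,s)$. Also
$b_i-\Pi y_i=(I-\Pi)b_i-\Pi(y_i-b_i)$. Put
$\zeta=\max_i\|A(b_i-\Pi y_i)\|$. Then \eqref{good} and
Lemma~\ref{signal}(ii) give
\begin{equation}\label{zeta}
\zeta\le s\max_i\|b_i\|+\frac M{200n^2},\qquad M\le5n(\|Ab\|+\zeta).
\end{equation}

\emph{Step 2. Some index passes the test.} Suppose that $j=j^*$ is reached, and
use the last triple. For $x\in Q$ we have $\|(I-\Pi)(z-x)\|\le2r_j/3$, and
$z+r_jB\subset\Omega$. Lemma~\ref{flat}(iii), applied to $y_i\in F(x_i)$ and to
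$0\in F(p^*)$, gives
\[
\dist(y_i,Y(z,r_j))\le2nm/\delta,\qquad \dist(0,Y(z,r_j))\le nm/\delta .
\]
Since $\Delta(z,r_j)\subset Z$, Lemma~\ref{signal}(i) yields
\begin{equation}\label{res}
\|b_i\|\le\frac{3nm}\delta\le\frac{9n^2KM}{\delta^2\Lambda^{n+3}r_j}.
\end{equation}
In particular $s\|b_i\|\le M/(200n^2)$, so $M\le6n\|Ab\|$ by \eqref{zeta}.
Inserting this in \eqref{res}, we obtain
\[
\Lambda^{n+2}r_j\|b_i\|\le\frac{54n^3K}{\delta^2\Lambda}\|Ab\|\le\|Ab\|,
\]
which is \eqref{test}.

\emph{Step 3. Any index that passes the test is reliable.} Let $j$ satisfy
\eqref{test}, and use the $j$th triple. Then
$s\max_i\|b_i\|\le\|Ab\|/\Lambda$, so \eqref{zeta} gives
\[
M\le6n\|Ab\|,\qquad \zeta\le\frac{\|Ab\|}{25n}.
\]
If $b=0$, then $M=0$, and Lemma~\ref{signal}(iv) shows that
\begin{equation}\label{close}
\dist(\bar p,E)\le\Lambda^{n+1}r_n=\frac{\eps^2}{4nR}.
\end{equation}
Now let $b=b_i\ne0$. Lemmas \ref{flat}(i) and \ref{signal}(i) give
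$\ip{\Pi y_i}{p^*-x_i}\le4nsm/\delta\le4n\eta M/\delta$. Therefore
\begin{equation}\label{cut}
\begin{aligned}
\ip b{p^*-\bar p}
&\le\ip{\Pi y_i}{p^*-x_i}+\ip{\Pi y_i}{x_i-\bar p}+\zeta\\
&\le\frac{24n^2\eta}\delta\|Ab\|+\frac{\|Ab\|+\zeta}{4n}+\zeta
\le\frac{\|Ab\|}{2n}.
\end{aligned}
\end{equation}

\emph{Step 4. The outcome of an iteration.} We show that either the algorithm
terminates with $\|\bar p-p^*\|\le\eps$, or $a\ne0$ and
\begin{equation}\label{useful}
\ip a{p^*-\bar p}\le\frac{\|Aa\|}{2n},\qquad \|Aa\|\ge r_0\|a\| .
\end{equation}
If $b\ne0$, then \eqref{useful} follows from \eqref{cut} and \eqref{test}.

Let $b=0$, so that $a=\bar p-p^0$. Since $\ip{p^*-p^0}{q-p^*}\ge0$ for all
$q\in E$, \eqref{close} implies
\[
\|Aa\|\ge\ip a{\bar p-p^*}\ge\|\bar p-p^*\|^2-\frac{\eps^2}{4n}.
\]
If $\|Aa\|\le\eps^2/2$, it follows that $\|\bar p-p^*\|\le\eps$. Otherwise
$\ip a{p^*-\bar p}\le\eps^2/(4n)\le\|Aa\|/(2n)$. In that case
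$\|Aa\|\ge\eps^2\|a\|/(4R)$ when $\|a\|\le2R$, and
$\|Aa\|\ge\ip a{\bar p-p^*}\ge\|a\|(\|a\|-R)\ge R\|a\|$ when $\|a\|>2R$. This
proves \eqref{useful}.

\emph{Step 5. Termination.} By \eqref{useful} and Lemma~\ref{ell}, the updated
ellipsoid again contains $p^*$. So, with probability at least $1-\beta$,
Steps 2--4 apply to every iteration that is carried out. Suppose that on this
event all $T$ updates are made. By \eqref{update} and \eqref{useful}, each
update increases $\|A^{-2}\|$ by at most $r_0^{-2}$. By Lemma~\ref{ell} the
final matrix satisfies
\[
e^{T/(16n)}\le\det(R^2A^{-2})\le\big(1+TR^2/r_0^2\big)^n,
\]
which contradicts \eqref{T}. Hence the algorithm terminates, and its output is
correct by Step~4.
\end{proof}

\begin{remark}
(i) Besides the random draw, the work between queries consists of matrix
arithmetic, eigendecompositions and projections onto ellipsoids. We make no
claim about bit complexity.

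(ii) The responses cannot be allowed a fixed additive error. Multiplying
$\Phi$ by a small positive constant changes neither its type nor its
equilibria, and makes bounded responses smaller than any such error.
\end{remark}

\section{Lower bounds}

We now show that the parameters of Theorem~\ref{main} cannot be dispensed with
for any type. The hard instances are two-sector markets with strongly convex
quadratic costs.

\begin{theorem}\label{lower}
Let $\W$ be any type, finite or not, and let $P=\R^n$, $p^0=0$ and
$0<\eps<R/2$. Consider the markets of Section~3 that have type $\W$, a polytope
$X=X_u$, strongly convex quadratics $c$ and $t$, and $\|p^*\|\le R$. Suppose
that a randomized algorithm, which may know $\W$, makes at most $T$ queries and
finds $p^*$ within $\eps$ with probability at least $2/3$ in each such market.
Then
\[
9\,\delta(\W)\,(n+1)^T\ge1\qquad\text{and}\qquad 2^T\ge\frac R{3\eps}.
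\]
In particular, no such algorithm exists if $\W$ is infinite.
\end{theorem}

\begin{proof}
Take linearly independent $w_0,\dots,w_k\in\W$, a point $q$ in their span, and
$\nu>0$. Let $X=\{\bar x+\sum_i\xi_iw_i:|\xi_i|\le\nu\}$, with $\bar x$ chosen
so that $X\subset\R^n_+$, and let $u\equiv\bar u$. Take strongly convex
quadratics $c$ and $t$ that are given on $X$ by
\[
c(x)=\tfrac12\sum_i\xi_i^2+\ip qx,\qquad t(x)=\tfrac12\sum_i\xi_i^2-\ip qx .
\]
Solving the two programs gives
\[
F(p)=2\sum_{i=0}^kP_{[-\nu,\nu]}\big(\ip{w_i}{p-q}\big)\,w_i .
\]
This map has type $\W$, and $p^*=q$. We shall draw $q$ at random. By averaging,
it then suffices to bound the success probability of deterministic algorithms.

For the first inequality we may assume $\delta(\W)<1/2$. Take a flat $V$ and
$w_0\in\W\setminus V$ with $\delta':=\dist(w_0,V)\le1/2$, and let
$w_1,\dots,w_k\in\W$ be a basis of $V$. Write $w_0=v+\delta'g$ with $v\in V$
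and a unit vector $g\perp V$, so that $3/4\le\|v\|^2\le1$. Let
$q=\frac R2(\alpha v\pm g)$, with $\alpha$ uniform in $[0,1]$ and an
independent fair sign.

Fix a query $p$. The term $i=0$ of $F(p)$ is saturated, and is the same for
both signs, unless $\alpha$ lies in an interval of length
$(2\delta'+4\nu/R)/\|v\|^2$. A term with $i\ge1$ does not depend on the sign.
It is either independent of $\alpha$, or saturated outside an interval of
length $4\nu/(R|\ip{w_i}v|)$. Fix $\nu$ so small that these intervals, of which
there are at most $n$, have total length at most $3\delta'$. Outside them the
response is independent of the sign and takes at most $n+1$ values.

Following these responses through $T$ queries, we meet at most $(n+1)^T$ query
points. So, outside a set of $\alpha$ of measure at most $3\delta'(n+1)^T$, the
output is the same for both signs. The two values of $q$ are $R>2\eps$ apart.
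Hence the success probability is at most $\frac12+\frac32\delta'(n+1)^T$, and
$9\delta'(n+1)^T\ge1$. Taking the infimum over $V$ and $w_0$ gives the first
inequality.

For the second, take $k=0$ and $q=\alpha Rw_0$. Outside a set of $\alpha$ of
measure at most $2^{T+1}\nu/R$, there are at most $2^T$ possible outputs. So
the success probability is at most $2^{T+1}(\eps+\nu)/R$. Let $\nu\to0$.
\end{proof}

\medskip
\noindent\textbf{Concluding remark.}
For markets with a convex potential and unrestricted prices, the nearest
equilibrium price can be found with a uniformly bounded number of exact queries
over all markets of a given type if and only if the type is finite. That number
is then polynomial in $n$, $\ln(1/\delta)$ and $\ln(R/\eps)$, even when the
directions are unknown. Strong convexity of the costs, which gives convergence
in \cite{HMQ}, is neither necessary nor sufficient for such a bound. The
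exponents in \eqref{count} have not been optimized, and we do not know whether
randomization can be avoided.

\end{document}
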